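# One Hop per Layer: Positional Shortcuts, RoPE Discrepancy, and Corner-Free Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Urrutia et al. (2026) compare two multi-hop tasks: a number task, whose pointers are relative offsets, and a letter task, whose pointers are symbols. They explain both by attention-only mechanisms that make one hop per layer, and suggest that faster shortcuts would lose robustness. We ask what a shortcut costs on inputs of length $n$. On the letter task, weights of size $O(\log n)$ let $L$ layers make $2^L-1$ hops. On the number task, we prove that $L$ attention-only RoPE layers with a fixed number of heads and polylogarithmic weights can make exactly $L$ hops, however large their width and precision. One more hop requires weights $\exp((\log n)^{\Omega(1)})$. Yet weights $\exp(O(\sqrt{\log n}))$ suffice for $2L-1$ hops. This intermediate growth comes from additive combinatorics: for two layers and three hops, the least weight size is polynomially equivalent to the reciprocal of the largest density of a corner-free subset of $[n]^2$.

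## 1 Introduction

A Transformer can follow a reference by position or by symbol. Urrutia et al. (2026) isolate these abilities in two structurally equivalent tasks. They decompose the learned solutions into repeated applications of an Index or a Retrieval function, each realized by one RoPE attention layer without an activation function. They measure robustness by the *discrepancy*, the gap between the two largest attention logits.

Their closing section reports that models sometimes make more than one hop per layer, and anticipates a loss of robustness on long inputs. We ask whether this loss is unavoidable, and how large it is.

The two tasks behave differently. Composing two symbolic pointers only requires copying a symbol. Composing offsets $a$ and $b$ requires attending at distance $a+b$, whereas a query is a linear combination of features of $a$ and features of $b$. Our contributions are the following.

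1. We prove that one hop per layer is the exact speed limit on the number task for attention-only models with small weights and a fixed number of heads. This holds at every fixed depth, with no assumption on width, precision, angles or head purity. With one more hop, accuracy on an explicit distribution is asymptotically no better than chance.
2. We construct a shortcut that makes two hops in every layer after the first, using weights $n^{o(1)}$. It stores a color of the pair $(a,b)$ in a single attention weight.
3. We determine the cost of the first shortcut up to a polynomial, in terms of the corners problem.
4. We show that polylogarithmically many feed-forward units, or heads, remove the limit, and that a power of $\log n$ is needed.

Related work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Number-based and letter-based multi-hop tasks

**Number task.** An input has length at most $n$. It consists of letters from a two-letter alphabet, followed by numbers from $[n]=\{1,\dots,n\}$. The *offset* $o(\sigma)$ of a number is the number itself, and that of a letter is $0$. Position $i$ points to $\pi(i)=i-o(\sigma_i)$, which must be a position of the input. In $\mathrm{Num}(n,h)$, following at most $h$ pointers from the last position leads to a letter, and this letter is the answer.

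**Letter task.** An input consists of at most $n$ letter–number and letter–letter pairs with distinct first letters. Each letter–letter pair $(x,y)$ points to an earlier pair starting with $y$, and each letter–number pair points to itself. In $\mathrm{Let}(n,h)$, the answer is the letter–number pair reached from the last position in at most $h$ hops.

### 2.2 Models, size and discrepancy

A model has $L$ layers, $H$ heads per layer, and a residual stream of any dimension. It starts from $x_i=E(\sigma_i)$, and each layer computes

$$
\tilde x_i=V_0x_i+\sum_{k=1}^H V_k\sum_{j\le i}w^k_{ij}x_j,\qquad x_i'=\tilde x_i+F(\tilde x_i).
$$

The weights of a head are the softmax of its RoPE logits (Su et al., 2024),

$$\lambda_{ij}(x_i,x_j)=\langle U^jW^Kx_j,\;U^iW^Qx_i\rangle .$$

The angles of the block rotation $U$ are arbitrary, and may repeat or vanish. The map $F$ takes values in a subspace of dimension at most $R$, as does an MLP with $R$ hidden units and no output bias. The model is *attention-only* if $R=0$.

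Answer scores are linear functionals of the last state. The model is *correct* on an input if the right answer wins by at least $1$. It *solves* a task if it is correct on all inputs.

**Definition 2.1 (Size).** A model has size at most $B\ge2$ if, for some norm on the residual stream, $B$ bounds:

- the norms of the embeddings, the maps $V_k$, the bilinear forms $\lambda_{ij}$ and the answer functionals;
- the norm of each $F(0)$ and the Lipschitz constant of each $F$.

When the norm is Euclidean, we speak of *Euclidean size*.

The *discrepancy* $\Delta$ of a model run with hard attention is the smallest gap between its two largest logits, over all heads, positions and inputs. This is the worst-case version of the quantity of Urrutia et al. (2026).

### 2.3 Corner-free sets

A *corner* is a triple $(a,b),(a+d,b),(a,b+d)$ with $d\ne0$. Let $\delta(N)$ be the largest density of a subset of $[N]^2$ with no corner. A coloring is *corner-free* if no color class contains a corner. For large $N$,

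$$
\exp\bigl(-O(\sqrt{\log N})\bigr)\le\delta(N)\le\exp\bigl(-(\log N)^{1/601}\bigr).\tag{1}
$$

The left inequality comes from Behrend (1946). The right one follows, with $G=\mathbb Z/4N\mathbb Z$, from Jaber et al. (2025, Theorem 1.1): for a finite abelian group $G$, corner-free subsets of $G\times G$ have density at most $\exp(-c(\log|G|)^{1/600})$.

## 3 Results

Throughout, $L$ is fixed and $n$ grows.

### 3.1 Baseline mechanisms

The following constructions adapt the Index mechanism and standard pointer doubling (Sanford et al., 2024) to our setting.

**Proposition 3.1 (Baselines).** *There are $L$-layer models that solve:*

- *(a) $\mathrm{Num}(n,L)$, with $H=1$, $R=0$ and Euclidean size $O(\log n)$;*
- *(b) $\mathrm{Let}(n,2^L-1)$, with $H=1$, $R=0$ and Euclidean size $O(\log n)$;*
- *(c) $\mathrm{Num}(n,2^L-1)$, with polylogarithmic Euclidean size and either $H=1$, $R=(\log n)^{O(1)}$, or $R=0$, $H=(\log n)^{O(1)}$.*

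*With hard attention, the models in (a) and (b) can have size $O(1)$ and discrepancy $1$.*

The proof is in Appendix B.3. With enough rotary planes, both tasks therefore admit constant discrepancy at one hop per layer. They separate at the next hop.

### 3.2 A speed limit for the number task

**Theorem 3.2 (Speed limit).** *For every $L\ge1$ there are $\kappa>0$ and explicit distributions on the inputs of $\mathrm{Num}(n,L+1)$ with the following property. For every $\varepsilon>0$ and all large $n$, any $L$-layer model of size at most $B$ that is correct with probability at least $\frac12+\varepsilon$ satisfies*

$$H+R+\log B\ge(\log n)^{\kappa}.$$

The proof is in Appendix C. The hard inputs have $L+2$ blocks, and the answer must travel from the leftmost to the rightmost. With only $L$ layers, some head must skip a block, which forces it to add two offsets. We show that the pairs of offsets on which it succeeds split into few corner-free sets.

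**Corollary 3.3 (Shortcuts cost discrepancy).** *Fix $H$, $R$ and a bound on the size. For large $n$, every $L$-layer hard-attention model that solves $\mathrm{Num}(n,L+1)$ has*

$$\Delta\le\exp\bigl(-\tfrac12(\log n)^\kappa\bigr).$$

For attention-only models with a fixed number of heads, the anticipated trade-off thus holds on the number task. By Proposition 3.1(b), it fails on the letter task.

### 3.3 A geometric mechanism for two hops per layer

The direct shortcut is polynomially expensive. Suppose that, for all $a,b\in[m]$, the logit $f(a,t)+g(b,t)$ peaks at distance $t=a+b$ with gap $1$. Adding the gap inequalities for $(a,b)$ and $(a+1,b)$ gives

$$f(a+1,t+1)-f(a+1,t)-f(a,t+1)+f(a,t)\ge2\qquad(t=a+b).$$

Summing over $a\le\lfloor m/2\rfloor$ and $\lceil m/2\rceil<t\le m$ shows that the logits have range $\Omega(m^2)$. Soft attention can do much better.

**Theorem 3.4 (Feasibility of shortcuts).** *For every $L\ge2$, there are attention-only $L$-layer models of Euclidean size $\exp(O(\sqrt{\log n}))$ that solve $\mathrm{Num}(n,2L-1)$ with $H=2$, and $\mathrm{Num}(n,2L-2)$ with $H=1$.*

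The proof, in Appendices B.1 and B.2, uses an observation of Chandra, Furst and Lipton (1983). If $\chi$ is a corner-free coloring, then

$$t=a+b\iff\chi(t-b,b)=\chi(a,b)=\chi(a,t-a).$$

The two outer colors each involve one token and the distance, so a RoPE logit can express them. The middle color involves both tokens, but it is a single scalar. One head stores this scalar in the way it divides its attention between the current position and the next one on the path. Purely positional heads can then find the distance at which all three colors agree.

### 3.4 The cost of the first shortcut

For two layers, colorings are optimal up to a polynomial.

**Theorem 3.5 (Equivalence with the corners problem).** *Fix $H\ge2$ and $R\ge0$. Let $B^*(n)$ be the infimum of the sizes of two-layer models that solve $\mathrm{Num}(n,3)$. There is $c>0$ such that, for large $n$,*

$$\delta(n)^{-c}\le B^*(n)\le\delta(n)^{-3}.$$

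The two bounds are proved in Appendices B.2 and C.4.

**Remark 3.6.** Determining $\log B^*(n)$ up to a constant factor is therefore the same problem as determining $\log(1/\delta(n))$ up to a constant factor. Also, each of the three terms in Theorem 3.2 is needed. By Proposition 3.1(c) and Theorem 3.4, a shortcut exists when any one of them is a suitable power of $\log n$ and the others are $O(\log\log n)$.

## 4 Limitations and Future Work

Our results are asymptotic, and $\kappa$ is far too small to give numerical predictions. The number vocabulary grows with $n$. The constructions use polynomial width and freely chosen angles. Like the constructions of Urrutia et al. (2026), our models have no normalization layers or absolute position embeddings. Their trained models have wide feed-forward blocks, so the shortcuts they observe do not contradict Theorem 3.2. The theorem suggests testing whether those shortcuts depend on the feed-forward blocks in the number task but not in the letter task.

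Theorem 3.5 optimizes over norms. Its lower bound applies to Euclidean size, but our only Euclidean upper bound is Theorem 3.4. We also do not know whether an attention-only model with a fixed number of heads can sustain three hops per layer at size $n^{o(1)}$.

## A Related Work

**Positional and symbolic mechanisms.** Urrutia et al. (2026) bound the discrepancy of two specific single-plane heads. Wen et al. (2026) construct two-layer RoPE copying models under a norm constraint. Our lower bound concerns the composition of look-ups, and applies to every choice of weights.

**Multi-hop expressivity.** Sanford et al. (2024) solve $k$-hop induction in logarithmic depth, with a conditional matching lower bound. Chen et al. (2024) prove unconditional multi-layer bounds for a different composition task, in terms of width, heads and precision. We borrow their use of blocks of very different lengths. Rajaraman et al. (2026) prove a multi-hop bound free of width and precision for one attention-only layer. Theorem 3.2 is free of width and precision at every fixed depth, and charges for weight size instead. We know of no earlier link between such bounds and corners.

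**Tools.** Our hard inputs encode an integer version of the generalized addressing function (Babai et al., 2003). The codes of Appendix C refine the path expansion of Elhage et al. (2021). Hao et al. (2022) simulate hard attention by constant-depth circuits, and Linial et al. (1993) bound the sensitivity of such circuits. Our explicit coloring is a modular variant of Behrend's sphere construction.

## B Constructions

Write $t=i-j$ for the distance between query and key.

### B.1 From a coloring to a shortcut

**Requirements.** Let $\chi$ be an integer-valued corner-free coloring of $\{-n,\dots,n\}^2$ with $\chi(a,b)=-\chi(b,a)$ and $|\chi|\le K$. Put $M=C\log(nK)$, for a large constant $C=C(L)$.

The residual stream has a constant coordinate, a letter register $Y$, and registers $X_0,X_1,X_2$ with basis $e_0,\dots,e_n$. Initially $X_0=e_{o(\sigma_i)}$ and $X_1=X_2=0$. The register $Y$ is one-hot on letters and zero on numbers. We take $V_0=I$, and every head adds its attention average of $Y$ to $Y$.

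At position $i$, put $a=o(\sigma_i)$ and $b=o(\sigma_{\pi(i)})$, so that $\pi^2(i)=i-a-b$. We first describe the heads in the limit $M\to\infty$.

**Index head.** Its logit is $M\mathbf 1[t=a]$. It writes its average of $X_0$ into $X_1$, giving $X_1=e_b$.

**Coloring head.** Its logit is

$$M\mathbf 1[t=0]+M\mathbf 1[t=a]+2\operatorname{artanh}\frac{\chi(a,o(\sigma_j))}{2K}.$$

Suppose $a\neq0$. Since $\chi(a,a)=0$, the head gives weight $\frac12+\frac{\chi(a,b)}{4K}\ge\frac14$ to $\pi(i)$ and the rest to $i$. It writes its average of $X_0$ into $X_2$. Hence

$$W:=4KX_2-2K(X_0+X_1)=\chi(a,b)\,(e_b-e_a).$$

If $a=0$, then $b=0$ and both sides vanish.

**Double-hop head.** Define linear functions of a register by $\Phi_t(e_b)=\chi(t-b,b)$ and $\Psi_t(e_b)=\chi(t-b,b)^2$. The logit is $M\Lambda(t)$, where $\Lambda(t)=2\Phi_t(W)-\Psi_t(X_0+X_1)$. By antisymmetry,

$$
\Lambda(t)=2\chi(a,b)^2-\bigl(\chi(t-b,b)-\chi(a,b)\bigr)^2-\bigl(\chi(a,t-a)-\chi(a,b)\bigr)^2 .
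$$

Both subtracted squares vanish at $t=a+b$. For any other $t$, the three points form a corner with $d=t-a-b$, so one of these squares is at least $1$. The head therefore attends to $\pi^2(i)$.

**Residual stream and unembedding.** With two heads, place the index and coloring heads in layer 1. With one head, place them in layers 1 and 2. All later layers use the double-hop head.

Every head attends along the path from $i$, so $Y$ is always a nonnegative multiple of the letter ending that path. An index or coloring layer extends the reach of this letter by one hop, and a double-hop layer extends it by two. Its final coefficient is thus at least $\frac14$ within $2L-1$ hops for two heads, and within $2L-2$ hops for one. The answer scores are $8Y$.

**From the limit to softmax.** The first two heads lose weight at most $3ne^{-M}$ to other positions. This changes $\Lambda$ by $O(K^2ne^{-M})\le\frac14$. Each double-hop head then loses at most $ne^{-M/2}$. The final error in $Y$ is $O(ne^{-M/2})$, so the answer wins by at least $1$.

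### B.2 Proofs of Theorem 3.4 and the upper bound in Theorem 3.5

**Dot-product with RoPE.** Let $Q>2n$ and $\zeta=e^{2\pi\mathrm i/Q}$. For a real function $\varphi(w)=\sum_k\hat\varphi_k\zeta^{kw}$ on $\mathbb Z/Q\mathbb Z$, put $\|\varphi\|_A=\sum_k|\hat\varphi_k|$. This norm is submultiplicative and dominates the supremum norm.

Identify each rotary plane with $\mathbb C$, and let $p,p',p''$ be integers. The logit $\varphi(pt+p'a+p''b)$ is realized by angles $2\pi pk/Q$ and the vectors

$$
\text{query}_k=\hat\varphi_k|\hat\varphi_k|^{-1/2}\zeta^{kp'a},\qquad
\text{key}_k=|\hat\varphi_k|^{1/2}\zeta^{-kp''b},\tag{2}
$$

where zero coefficients are omitted. Both vectors have Euclidean norm $\|\varphi\|_A^{1/2}$.

**An arbitrary corner-free set.** Take a corner-free subset of $[n]^2$ of density $\delta(n)$. Its translate by a uniform vector in $\{-2n,\dots,n-1\}^2$ contains any given point of $\{-n,\dots,n\}^2$ with probability $\delta(n)/9$. So $K=O(\log n/\delta(n))$ translates cover that square. Let $\chi_0\in[K]$ be the index of the first translate containing a point.

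Define $\chi(a,b)$ to be $\chi_0(a,b)$ if $a>b$, $-\chi_0(b,a)$ if $a<b$, and $0$ if $a=b$. This coloring is antisymmetric. It is corner-free because transposition preserves corners and the diagonal contains none.

Every logit in B.1 is bilinear in the two states, with coefficients depending on $t$. Expanding each coefficient in a Fourier series, on separate planes, realizes it with RoPE. For the $\ell_1$ norm, the norm of a bilinear form is its largest coefficient in absolute value. The size is therefore $O(MK^2)$, which is at most $\delta(n)^{-3}$ for large $n$ by (1). This proves the upper bound in Theorem 3.5.

**A coloring of small Fourier norm.** Let $r=\lceil\sqrt{\log n}\rceil$. By Bertrand's postulate, choose primes $q_k\in(2^{2r+k},2^{2r+k+1})$ for $k\in[r]$. Their product $Q$ exceeds $2n$. Let $w_k$ be the residue of $w$ in $(-q_k/2,q_k/2)$, and let $\operatorname{sgn}_Q(w)$ be the sign of its residue in $(-Q/2,Q/2)$. Put $J=\sum_kq_k^2$ and

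$$
\psi(w)=\operatorname{sgn}_Q(w)\sum_kw_k^2+J\sum_k3^k\operatorname{sgn}(w_k),\qquad\chi(a,b)=\psi(a-b).
$$

The function $\psi$ is odd, so $\chi$ is antisymmetric. The first term of $\psi$ has absolute value below $J/4$. By uniqueness of balanced ternary expansions, $\psi(w)$ therefore determines all the signs $\operatorname{sgn}(w_k)$, and then $\sum_kw_k^2$.

A monochromatic corner gives $\psi(w-d)=\psi(w)=\psi(w+d)$ with $0<|d|\le2n$. For each $k$, the three residues have the same sign. Hence $(w-d)_k+(w+d)_k-2w_k$ is a multiple of $q_k$ of absolute value below $q_k$, and so is zero. The three residue vectors form an arithmetic progression on a sphere, so they coincide. Then $Q$ divides $d$, a contradiction.

A function of period $q$ has $A$-norm at most $q$ times its supremum. The Dirichlet kernel bound gives $\|\operatorname{sgn}_Q\|_A=O(\log Q)$. Consequently $K:=\|\psi\|_A=2^{O(r)}$.

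**Euclidean size.** Apply B.1 with this $\chi$ and $K$. The logits use $O(1)$ terms of the form (2), built from:

- the indicator of $0$, of $A$-norm $1$;
- $\psi$ and $\psi^2$, of $A$-norms at most $K$ and $K^2$;
- $2\operatorname{artanh}(\psi/2K)$, of $A$-norm at most $2\operatorname{artanh}(1/2)$, by its power series.

In each register $X_0,X_1,X_2$, replace $e_a$ by the concatenation of all the query and key vectors in (2) associated with the offset $a$. These vectors have norm $O(K)$. The replacement is linear, so it commutes with copying and averaging.

The same logits are now obtained from coordinate projections, constant vectors of norm $O(K)$, and scalar factors $O(MK)$. The Euclidean size is $O(MK^2)=\exp(O(\sqrt{\log n}))$. This proves Theorem 3.4. ∎

### B.3 Proof of Proposition 3.1

We describe hard-attention models with logit gap at least $1$.

**(a)** Use the index head in every layer, with logit $\mathbf 1[t=a]$ realized by (2).

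**(b)** The *next letter* of a token is the first letter of the token it points to, and can be read off the token itself. Each position stores, in one-hot form, its own first letter, a current token, and the current token's next letter. Initially the current token is its own.

A head with angle zero matches the stored next letter against first letters. It overwrites the current token and next letter with those of the matched position. By induction, after $\ell$ layers the current token at $i$ is $\sigma_{\pi^{2^\ell-1}(i)}$.

**(c)** Let $q_1,\dots,q_r$ be the first $r=\lceil\log_2n\rceil$ primes. After $\ell$ layers, position $i$ stores the one-hot residues of $s=i-\pi^{2^\ell}(i)$ modulo these primes. A head with logit $\sum_k\mathbf 1[t\equiv s\bmod q_k]$ selects $t=s$ and accumulates $Y$, so the total reach is $2^L-1$. It remains to replace $s$ by $s+s'$, where $s'$ is stored at the selected position.

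With a feed-forward block, copy the residues of $s'$. Then add modulo each $q_k$ by table look-up, using the $q_k^2$ units $\operatorname{ReLU}(x_u+x'_v-1)$.

Without one, use an extra head for each $k$ and each residue $u$ modulo $q_k$. Its logit is the one above plus $(r+1)\mathbf 1[t=0]\mathbf 1[s\not\equiv u]$, and its value map shifts the $k$th residue by $u$. For each $k$, these heads output $e_{s+s'}+\sum_{u\not\equiv s}e_{s+u}$ in total. The last sum is linear in the stored residue, so $V_0$ can cancel it.

**Softmax.** Multiply the logits by $M=C\log n$. While the gaps remain at least $\frac12$, each head loses weight at most $ne^{-M/2}$, and each layer amplifies errors by at most a polylogarithmic factor. For large $C$, induction preserves the gaps and the answer. ∎

## C Lower bounds

Put $h=L+1$ and

$$\xi=\varepsilon/10,\qquad D=(H+1)^L(R+1),\qquad P=(BH\log n)^D.$$

Implicit constants depend only on $L$ and $\varepsilon$, unless stated otherwise.

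### C.1 Hard inputs

Choose positive integers $N_1,\dots,N_h$ with $N_{j+1}\ge2N_j$ and $4N_h+1\le n$. Put $m_0=1$ and $m_j=1+N_1+\dots+N_j\le2N_j$. The input has blocks $0,\dots,h$, numbered from right to left. Block $j$ has $m_j$ positions, indexed from $0$, also from right to left. The total length is at most $n$.

Draw $a_j\in[N_j]$ uniformly and independently, and fill block $j-1$ with the number $m_{j-1}+a_j$. Write $E_j$ for the embedding of this number. Fill block $h$ with a uniform letter string $y$.

Index $s$ of block $j-1$ points to index $s+a_j$ of block $j$. The answer is therefore

$$y_z,\qquad z=a_1+\dots+a_h.$$

Write $y^z$ for $y$ with this letter flipped. The map $(a,y)\mapsto(a,y^z)$ preserves the distribution.

### C.2 From softmax attention to sampled hard attention

**Codes.** Let $\mathcal V_0$ be the span of the identity, and $\mathcal U_0$ the span of the two letter embeddings. Using the maps of layer $\ell$, define

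$$
\mathcal V_\ell=\sum_{k=0}^HV_k\mathcal V_{\ell-1},\qquad
\mathcal U_\ell=\sum_{k=0}^HV_k\mathcal U_{\ell-1}+\operatorname{span}(\operatorname{range}F).
$$

A *code* at layer $\ell$ is a tuple $\tau=(r,A_1,\dots,A_h)\in\mathcal U_\ell\times\mathcal V_\ell^h$. It represents the state

$$\tau[a]=r+\sum_jA_jE_j .$$

Its norm is $\|r\|+B\sum_j\|A_j\|$, which bounds $\|\tau[a]\|$. The space of codes has dimension $O(D)$ and does not depend on $a$ or $y$. Initially a letter has $r$ equal to its embedding, a position in block $j-1$ has $A_j=I$, and all other components are zero.

**The sampled model.** Replace each head at each position $u$ by $S$ *probes*. A probe scores each $v\le u$ by the logit between the represented states plus an independent standard Gumbel variable. It *picks* the highest-scoring position, breaking ties by position. By the Gumbel-max identity, its pick follows the softmax distribution. We call the Gumbel variables the *noise*.

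The code at $u$ is updated in three steps.

1. Apply $V_0$ to its current code and $V_k$ to the average of the codes picked for head $k$, componentwise. Let $\tau$ be the sum.
2. Add $F(\tau[a])$ to the first component.
3. Round each component to a fixed net, keeping zero components at zero and moving the code by at most $\eta\le1$.

By induction, the following holds for fixed noise.

> **Causality.** Codes in block $j$ have $A_1=\dots=A_j=0$. Neither these codes nor the states they represent depend on $a_1,\dots,a_j$.

**Lemma C.1.** *One can take $S\le P^{O(1)}$ and at most $T\le P^{O(1)}$ codes per layer, all of norm at most $\rho\le P^{O(1)}$, so that the following holds. On each input where the original model is correct, the sampled model gives the right answer with probability at least $1-\xi$.*

*Proof.* A layer turns a bound $\rho'$ on code norms into $(B+1)(H+1)B\rho'+B+1$. So all codes and all exact states have norm at most $\rho=(BH)^{O(1)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On such states, an exact layer is therefore $(BH)^{O(1)}$-Lipschitz for the maximum norm over positions.

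Suppose every sampled average is within $\eta$ of the corresponding softmax average. Then the final scores have error at most $(BH)^{O(1)}\eta$, which is below $\frac14$ for some $\eta=(BH)^{-O(1)}$. The volume bound for nets gives $T=(BH)^{O(D)}$.

Given the earlier layers, the $S$ picks of a head are independent. It suffices that the frequency of each code among them be within $\eta/(T\rho)$ of its probability. By Hoeffding's inequality, some $S=P^{O(1)}$ ensures this for all positions, heads and layers, except with probability $\xi$. ∎

For fixed $a$, $y$ and noise, let $Z_v^\ell$ be the set of indices of $y$ whose flip changes the code at position $v$ after layer $\ell$.

**Lemma C.2.** *There is $s\le P^{O(1)}$ such that, for any fixed $a$ and noise, all the sets $Z_v^\ell$ have size at most $s$, except with probability $\xi$ over $y$.*

*Proof.* We compute the indicators of all codes by an AND/OR circuit in the literals of $y$.

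A probe at $u$ picks the code $\tau'$ exactly when, for some $v$ and $\tau$, position $u$ has code $\tau$, position $v$ has code $\tau'$, and every other candidate has a code that loses to $v$. This is a depth-three formula in the previous layer's indicators. The new code is a function of $HS+1$ codes, so each of its indicators is an OR of at most $T^{HS+1}$ conjunctions. The whole circuit has depth $k=O(1)$ and $G$ gates, with $\log G\le P^{O(1)}$.

We use the switching lemma (Håstad, 1986; O'Donnell, 2014, §4.4). Leave each variable free with probability $p\le1/5$ and fix the others uniformly. Then a DNF or CNF of width $t$ has decision-tree depth at least $t$ with probability at most $(5pt)^t$.

Take $t=\lceil\log_2(2G/\xi)\rceil$, and apply the lemma level by level with $p=1/(10t)$. The combined restriction has free probability $p_*=(10t)^{-k}$. It leaves every gate with decision-tree depth at most $t$, except with probability $G2^{-t}\le\xi/2$.

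Generate this restriction by drawing $y$ and then an independent free set. Suppose some gate has more than $s=4t/p_*$ sensitive coordinates at $y$. By Chebyshev's inequality, with probability at least $\frac12$ more than $t$ of them are free, which forces decision-tree depth greater than $t$. Such $y$ therefore have probability at most $\xi$. Finally, $Z_v^\ell$ is the set of sensitive coordinates of the indicator of the actual code. ∎

### C.3 Skipped blocks and corners

A *skip from block $j$* is a probe in block $j$, at some layer $\ell$, such that:

- it picks a position $v$ in a block $k\ge j+2$, with $z\in Z_v^{\ell-1}$;
- either $j=0$ or $\ell<L$.

**Lemma C.3.** *If the original model is correct with probability at least $\frac12+\varepsilon$, then a skip occurs with probability at least $9\xi$.*

*Proof.* The original model is correct on both $(a,y)$ and $(a,y^z)$ with probability at least $2\varepsilon=20\xi$. Run the sampled model on both inputs with the same noise. With probability at least $18\xi$ both answers are right, so the final codes at the last position differ.

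Suppose the code at $u$ differs between the two runs after layer $\ell$. Then either it already differed after layer $\ell-1$, or in one of the runs a probe at $u$ picks a position whose code differed. Indeed, if neither holds, the two winners of each probe have the same scores in both runs. They must then coincide, and the new code is unchanged.

Initially the codes differ only at the flipped letter. Tracing back gives a path from block $0$ to block $L+1$ with at most $L$ steps, so some step advances by at least two blocks. A step at layer $L$ starts in block $0$. Hence a skip occurs in one of the two runs. The runs have the same distribution, so each has a skip with probability at least $9\xi$. ∎

**Good runs.** For each block $k\ge1$, layer $0\le\ell<L$ and index $z'$, define

$$\mathcal C_{k,\ell}(z')=\{v\text{ in block }k:\ z'\in Z_v^\ell,\ |Z_v^\ell|\le s\}.$$

Call a run *good* if it satisfies the following four conditions. Each fails with probability at most $\xi$.

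1. *All the sets $Z_v^\ell$ have size at most $s$.* This is Lemma C.2.

2. *All the lists $\mathcal C_{k,\ell}(z)$ have size at most $2sh^2/\xi$.* Fix everything except $a_k$. By causality, the lists $\mathcal C_{k,\ell}(z')$ are then fixed. Their total size is at most $sm_k\le2sN_k$, and $z$ is uniform on $N_k$ values. So $\mathbb E|\mathcal C_{k,\ell}(z)|\le2s$. Apply Markov's inequality and a union bound.

3. *Each probe in a block $j\le L-1$ wins by at least $\gamma_j=\xi/(hLHSm_j)$.* Condition on the earlier layers. A position of softmax weight $w$ wins by $\gamma$ if it still wins after its logit is lowered by $\gamma$, which has probability at least $e^{-\gamma}w$. So a probe fails with probability at most $\gamma_j$. Apply a union bound.

4. *All noise variables have absolute value at most $\log(2n^2LHS/\xi)$.* A standard Gumbel variable $\nu$ satisfies $\Pr[|\nu|>x]\le2e^{-x}$.

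Under the hypothesis of Lemma C.3, we obtain

$$\sum_{j=0}^{L-1}p_j\ge5\xi,\qquad p_j=\Pr[\text{the run is good and has a skip from block }j].\tag{3}$$

**Lemma C.4.** $p_j\le P^{O(1)}m_j^3\,\delta(N_{j+1})$.

*Proof.* Fix $y$, the noise, and all offsets except $(\alpha,\beta)=(a_{j+1},a_{j+2})$. Then $z$ is $\alpha+\beta$ plus a constant. By causality, in all blocks $k\ge j+2$ the represented states, the sets $Z_v^\ell$ and the lists $\mathcal C_{k,\ell}(z')$ are fixed.

Consider a probe at position $u$ in block $j$, with query code $\tau=(r,A_1,\dots,A_h)$. Let $v$ lie in a block $k\ge j+2$ and have represented state $\hat x_v$. By linearity in the query, the score of $v$ is $f(\alpha,v)+g(\beta,v)$, where

$$
f(\alpha,v)=\lambda_{uv}(A_{j+1}E_{j+1},\hat x_v),\qquad
g(\beta,v)=\lambda_{uv}\Bigl(r+\sum_{i\ne j+1}A_iE_i,\ \hat x_v\Bigr)+\nu_v,
$$

and $\nu_v$ is the probe's noise at $v$. These two functions are determined by the probe and $\tau$. In a good run they are bounded by $P^{O(1)}$.

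For each pair $(\alpha,\beta)$ giving a good run with a skip from block $j$, choose one such skip, and let $v$ be its pick. Color the pair by:

- the probe (including its position and layer $\ell$), its query code $\tau$, and the block $k$ of $v$;
- the rank of $v$ in $\mathcal C_{k,\ell-1}(z)$ and the rank of $z$ in $Z_v^{\ell-1}$;
- the integers $\lfloor2f(\alpha,v)/\gamma_j\rfloor$ and $\lfloor2g(\beta,v)/\gamma_j\rfloor$.

There are at most $P^{O(1)}m_j^3$ colors. We claim that the coloring is corner-free.

Suppose $(\alpha,\beta)$, $(\alpha+d,\beta)$ and $(\alpha,\beta+d)$ have the same color, with $d\ne0$. Let $z$ and $v$ be the target index and the pick for the first pair. The other two pairs both have target $z+d$. Their picks have the same rank in the same list, so they are the same position $v'$. Moreover $v'\ne v$, since $z$ and $z+d$ cannot have the same rank in $Z_v^{\ell-1}$.

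Comparing the first pair with the third, and then with the second, gives

$$|f(\alpha,v')-f(\alpha,v)|<\gamma_j/2,\qquad|g(\beta,v')-g(\beta,v)|<\gamma_j/2 .$$

On the first input, $v$ thus beats $v'$ by less than $\gamma_j$. This contradicts condition 3 and proves the claim.

Cover $[N_{j+1}]\times[N_{j+2}]$ by squares of side $N_{j+1}$. Each color class then has density at most $2\delta(N_{j+1})$. Sum over the colors and average over the fixed data. ∎

### C.4 Conclusions

**Proof of Theorem 3.2.** Let $\omega=1/1202$. Put $t_j=(\log n)^{\omega^{h+1-j}}$ for $0\le j\le h$, and $N_j=\lceil e^{t_j}\rceil$ for $j\geq1$. For large $n$ these values satisfy the requirements of C.1. Since $t_{j+1}^{1/601}=t_j^2$, inequality (1) gives

$$m_j^3\,\delta(N_{j+1})\le64e^{3t_j-t_j^2}\le e^{-t_0}.$$

By (3) and Lemma C.4, $\log P=\Omega(t_0)$. On the other hand, with $X=H+R+\log B$,

$$\log P\le(X+1)^{L+1}(X+\log\log n).$$

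Hence $X\ge(\log n)^\kappa$ for $\kappa=\omega^{h+1}/(L+3)$ and all large $n$. ∎

**Proof of Corollary 3.3.** Here constants may depend on $H$, $R$ and the size bound. We may assume $0<\Delta\le1$, replacing $\Delta$ by $1$ if it is larger. Multiply the logits by $M=C\Delta^{-1}\log(n/\Delta)$ and use softmax.

Let $e_\ell$ be the largest deviation from the hard-attention states after layer $\ell$. While $e_{\ell-1}$ is below a small multiple of $\Delta$, the unscaled gaps remain at least $\Delta/2$. Then $e_\ell=O(e_{\ell-1}+ne^{-M\Delta/2})$.

For large $C$, induction shows that the right answer wins by at least $\frac12$. Doubling the answer scores gives a model of size $O(M)$ that solves the task. Theorem 3.2 yields $\log M\ge(\log n)^\kappa-O(1)$, which implies the claim. ∎

**Proof of the lower bound in Theorem 3.5.** Take $L=2$ and $\varepsilon=\frac12$. Put $N=\lfloor\sqrt n/3\rfloor$ and $(N_1,N_2,N_3)=(N,2N,N^2)$. Lemma C.4 gives $p_0\le P^{O(1)}\delta(N)$.

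A skip from block 1 occurs at layer 1, so it picks the target letter itself. For a layer-1 probe in block 1, the highest-scoring position within block 3 does not depend on $a_3$. It is therefore the target with probability at most $1/N_3$. Thus

$$p_1\le m_1HS/N_3\le2HS/N\le2HS\,\delta(N),$$

where the last step holds because a single row is corner-free. By (3), $P^{O(1)}\ge1/\delta(N)$.

It remains to compare $\delta(N)$ with $\delta(n)$. If $A\subseteq[N]^2$ is corner-free, then so is

$$\{p+2Np'+4N^2p'':p,p',p''\in A\}\subseteq[8N^3]^2,$$

because the linear equations defining a corner must hold digit by digit in base $2N$. For an optimal $A$, this set has density $\delta(N)^3/64$. Covering $[8N^3]^2$ by squares of side $n\le8N^3$ gives $\delta(n)\ge\delta(N)^3/256$.

For fixed $H$ and $R$, it follows that $B\log n\ge\delta(n)^{-c'}$ for some $c'>0$ and all large $n$. By (1), $\log n=\delta(n)^{-o(1)}$. Hence $B\ge\delta(n)^{-c'/2}$. ∎
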